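# A Tight Cubic Measurement Bound for the TSGBOMP Algorithm with Real Gaussian Amplitudes

Claude

*Autonomous unpublished manuscript*

**Abstract**—The two stage generalized block orthogonal matching pursuit (TSGBOMP) algorithm recovers block sparse signals without knowing where the blocks begin. Its existing guarantee for Gaussian amplitudes needs at least of order $K^5$ measurements for $K$ blocks. This paper determines how far that guarantee can be improved. We fix a block length $b\ge2$ and a window length $L\ge 2b$, take noiseless measurements, and run one iteration per block. Let $K\ge2$ and $n\ge12L(m+K)$. For **every** real $m\times n$ matrix with unit norm columns, we find a support of at most $K$ separated blocks on which the algorithm fails with probability at least $c\min\{1,\sqrt{K^3/m}\}$, when the amplitudes are real Gaussian. Here $c>0$ depends only on $L$. When $n$ is polynomial in $m$, explicit matrices attain this order on all such supports. In this range, the best achievable failure probability therefore vanishes if and only if $m/K^3\to\infty$. With complex Gaussian amplitudes, the same matrices need only $m/(K^2\ln K)\to\infty$.

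## I. Introduction

Compressed sensing asks for the recovery of a sparse vector $x$ from measurements $y=\Phi x$, where $\Phi$ has $m$ rows and $n>m$ columns. Orthogonal matching pursuit (OMP) builds the support one index at a time. It recovers every $s$-sparse vector if the coherence of $\Phi$ is below $1/(2s-1)$ [2]. When the nonzero entries fill blocks of a known partition, block OMP selects a whole block at a time. It has been analyzed through block coherence [3] and block restricted isometry constants [4].

When the partition is unknown, the blocks must also be located. Manoj and Kannu [5] search over all shifts of a block. Mukhopadhyay and Chakraborty [1] proposed TSGBOMP, which first chooses a coarse window and then slides a block across it. Their Theorem 4.1 guarantees exact support recovery under an isometry condition and a lower bound on the ratio of the smallest to the largest amplitude. Their Theorem 5.1 estimates the probability of these conditions for Gaussian matrices and amplitudes. That estimate is informative only when $m$ is at least of order $K^5$ (see Section V). One may ask how much of this cost a better analysis, or a better matrix, could remove.

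The closest lower bounds that we know concern worst case amplitudes and other methods. Rauhut [6] showed that the nonuniform guarantees of OMP for random Fourier samples cannot be made uniform. Chen *et al.* [7] used the Welch bound [8] to obtain a quadratic lower bound for an $\ell_\infty$ isometry property. For random signals, Schnass [9] proved recovery guarantees for OMP by observing that the order of selection nearly follows the order of the amplitudes. We use this idea in both our upper and lower bounds.

The exponent three has a simple explanation. A block is preferred to its shift only if its end entry stands out from the interference of the other blocks. This interference has size about $\sqrt{K/m}$. A real Gaussian entry is that small with probability about $\sqrt{K/m}$, and there are $K$ blocks. Turning this into a bound for every matrix meets two difficulties: the matrix may be highly coherent, and the algorithm chooses its own order of selection.

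The contributions are as follows, all for fixed $b$ and $L$, noiseless data, and one iteration per block. 1) For $b\ge2$, $L\ge2b$, $K\ge2$ and $n\ge12L(m+K)$, every real matrix with unit norm columns has worst-support failure probability at least $c\min\{1,\sqrt{K^3/m}\}$. No isometry or coherence condition is assumed. 2) Explicit matrices match this bound when $n$ is polynomial in $m$. For each fixed support, normalized Gaussian matrices also fail with probability $O(\sqrt{K^3/m})$ if $m\le n$ and $\ln n\le\sqrt K/\ln 2K$. 3) On the explicit matrices, complex Gaussian amplitudes need only $O(K^2\ln K)$ measurements. Thus the complex case, which carries the more complicated condition in [1], needs fewer measurements in this model.

## II. Notations

The superscript $H$ denotes the conjugate transpose, and $[n]=\{1,\dots,n\}$. The columns $\phi_j$ of $\Phi$ have unit norm, and $\mu=\max_{i\ne j}|\langle\phi_i,\phi_j\rangle|$ is the coherence. We write $\Phi_S$ and $x_S$ for restrictions to an index set $S$. The Euclidean and operator norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. The $j$th coordinate vector is $\mathbf 1_j$, and $\mathbb I\{\cdot\}$ is an indicator.

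A *block* is any set of $b$ consecutive indices. The *windows* are the sets $\{(i-1)L+1,\dots,iL\}$, where $L\ge b$ and $L$ divides $n$. Positive constants $c,C$ depend only on $L$ and may change between occurrences.

For a support $I_1\cup\dots\cup I_k$ made of blocks, put $\mathbf x_l=x_{I_l}$ and $\mathbf y_l=\Phi_{I_l}\mathbf x_l$. For $T\subset[k]$, let $\Phi\{T\}$ collect the columns of the blocks indexed by $T$. When these columns are independent, the residual after selecting them is

$$
r(T)=z(T)-\Phi\{T\}\pi(T),\qquad z(T)=\sum_{l\notin T}\mathbf y_l,\qquad \pi(T)=(\Phi\{T\}^H\Phi\{T\})^{-1}\Phi\{T\}^Hz(T). \tag{1}
$$

## III. The Algorithm and the Signal Model

We take one block per cluster, which is the case $p=1$ of [1]. A support is *admissible* if it consists of $k\ge1$ blocks, with at least $L+b$ indices between any two. This is the separation required in [1]. Starting from $r=y$, TSGBOMP repeats the following steps $k$ times.

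1. Compute $\gamma=\Phi^Hr$ and choose a *winning window* $W$ that maximizes $\|\gamma_W\|$.
2. Among the *candidates*, which are the blocks meeting $W$, select a block $I$ that maximizes $\|\gamma_I\|$.
3. Let $r$ be the component of $y$ orthogonal to all columns selected so far.

Ties may be broken by any measurable rule that sees only $\Phi$ and $y$. The run *succeeds* if every iteration selects a new true block. Otherwise the selected blocks do not cover the support, so both the support estimate and the signal estimate are wrong.

**Definition 3.1.** Let $\eta_K(\Phi)$ be the largest probability of failure over admissible supports $S$ with at most $K$ blocks, when $x_S$ has independent standard real Gaussian entries. Define $\eta_K^{\mathbb C}(\Phi)$ in the same way with standard circular complex Gaussian entries.

## IV. Limits of Signal Recovery Using TSGBOMP

### A. Condition for rejecting a true block

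In this subsection and in Sections IV-C and IV-D, $\Phi$ is real, $b\ge2$, $L\ge2b$ and $n\ge4L$.

A *pair* is an ordered couple $(t,u)$ of indices in one window with $|t-u|=b$. Since $L\ge2b$, every index is the first member of some pair. Let $J(t,u)$ be the set of indices strictly between $t$ and $u$, and put $I(t,u)=\{t\}\cup J(t,u)$. The blocks $I(t,u)$ and $I(u,t)$ are shifts of each other by one position.

Put $\rho=\langle\phi_t,\phi_u\rangle$. If $|\rho|=1$, these two blocks give the same distribution of $y$, so $\eta_1(\Phi)\ge1/2$. Whenever $\eta_1(\Phi)<1/2$, we may therefore choose a sign $\varsigma$ with $\varsigma\rho=|\rho|$ and define

$$
f_{tu}=\frac{\phi_t+\varsigma\phi_u}{1+|\rho|},\qquad \psi_{tu}=\frac{2\varsigma(\phi_u-\rho\phi_t)}{1-\rho^2}.
$$

Direct calculation gives

$$
\langle f_{tu},\phi_t\rangle=1,\qquad \langle\psi_{tu},\phi_t\rangle=0,\qquad 2\varsigma\phi_u=\psi_{tu}+\rho\,\psi_{ut}. \tag{2}
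$$

**Lemma 4.1.** *If $\langle f_{tu},r\rangle$ lies strictly between $0$ and $\langle\psi_{tu},r\rangle$, then the iteration with residual $r$ does not select $I(t,u)$.*

*Proof.* Since $f_{tu}-\psi_{tu}=(\phi_t-\varsigma\phi_u)/(1-|\rho|)$,

$$
\gamma_t^2-\gamma_u^2=(1-\rho^2)\langle f_{tu},r\rangle\langle f_{tu}-\psi_{tu},r\rangle<0.
$$

Both blocks lie in one window. Whenever $I(t,u)$ is a candidate, so is $I(u,t)$, and the latter has the larger score. ∎

#### 1) Useful definitions and lemmas

Call the windows numbered $1,4,7,\dots$ *marked*. Placing one block inside each of several marked windows gives an admissible support.

**Definition 4.1.** For a set $\mathcal A=\{W_1,\dots,W_k\}$ of marked windows, put $g_{ll}=0$ and

$$
g_{ll'}=\|\Phi_{W_l}^H\Phi_{W_{l'}}\|_F\quad(l\ne l'),\qquad \sigma_l=\Big(\sum_{l'}g_{ll'}^2\Big)^{1/2},\qquad \Lambda(\mathcal A)=\sum_l\sigma_l.
$$

We call $\Lambda(\mathcal A)$ the *total interference* of $\mathcal A$.

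The first lemma shows that reliability on two blocks already forces approximate orthogonality.

**Lemma 4.2.** *For each $\epsilon>0$ there is $\eta_0\in(0,1/2)$, depending only on $\epsilon$ and $L$, such that $\eta_2(\Phi)\le\eta_0$ implies $|\langle\phi_i,\phi_j\rangle|\le\epsilon$ in both of the following cases:*

*(a) $i,j$ lie in the same marked window and $0<|i-j|<b$;*

*(b) $i,j$ lie in different marked windows.*

*Proof.* See Appendix A. ∎

**Lemma 4.3.** *Let $K\ge2$ and $n\ge12L(m+K)$. Some set $\mathcal A$ of at most $K$ marked windows has $\Lambda(\mathcal A)\ge\frac18\sqrt{K^3/m}$.*

*Proof.* See Appendix B. ∎

**Lemma 4.4.** *Let $(h_l,e_l)$ be finitely many independent couples, with $e_l$ real and $h_l$ a real or complex vector of length at most $5L$. For $q\ge2$,*

$$
\Big\|\sup_s\Big\|\sum_l\big(h_l\mathbb I\{e_l\le s\}-\mathbb E[h_l\mathbb I\{e_l\le s\}]\big)\Big\|\Big\|_{L^q}\le C\sqrt q\Big(\sum_l\|h_l\|_{L^q}^2\Big)^{1/2}.
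$$

*The same holds with $e_l<s$ in place of $e_l\le s$.*

*Proof.* This is a standard maximal inequality; see Appendix C. ∎

### B. Lower bound and recovery guarantee

**Theorem 4.1.** *Let $b\ge2$, $L\ge2b$, $K\ge2$ and $n\ge12L(m+K)$. Every $\Phi\in\mathbb R^{m\times n}$ with unit norm columns satisfies*

$$
\eta_K(\Phi)\ge c\min\Big\{1,\sqrt{K^3/m}\Big\}.
$$

**Theorem 4.2.** *Let $L\ge b$, and let $\Phi$ have unit norm columns and coherence $\mu$.*

***Real case:*** *If $\Phi$ is real, then $\eta_K(\Phi)\le CK^{3/2}\mu$.*

***Complex case:*** *For real or complex $\Phi$, we have $\eta_K^{\mathbb C}(\Phi)\le CK^2\mu^2(1+K\mu\ln2K)^2$.*

Theorem 4.1 is proved in Sections IV-C and IV-D, and Theorem 4.2 in Section IV-E.

### C. Probability of failure under weak interference

**Proposition 4.1.** *There are $c_0>0$ and $\lambda_0\in(0,1/4]$, depending only on $L$, with the following property. Suppose that $\eta_K(\Phi)<1/2$ and that $\|\Phi_I^H\Phi_I-\mathrm{Id}\|\le1/4$ for every block $I$ inside a marked window. If $\mathcal A$ consists of at most $K$ marked windows and $\Lambda(\mathcal A)\le\lambda_0$, then*

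$$
\eta_K(\Phi)\ge c_0\Lambda(\mathcal A).
$$

*Proof.* Write $\mathcal A=\{W_1,\dots,W_k\}$ and $\Lambda=\Lambda(\mathcal A)$, and assume $\Lambda>0$. We decrease $\lambda_0$ finitely many times below.

**Step 1: Choice of the support.** Choose a pair $(t_l,u_l)$ in each $W_l$, independently and uniformly. Put $I_l=I(t_l,u_l)$, let $f_l,\psi_l$ be the associated vectors, and set

$$
s_v^2=\sum_{l\ne v}\|\Phi_{I_l}^H\psi_v\|^2.
$$

Fix $v$ with $\sigma_v>0$. Some $u\in W_v$ satisfies $\sum_{l\ne v}\|\Phi_{W_l}^H\phi_u\|^2\ge\sigma_v^2/L$. By the last identity in (2) and the triangle inequality, some pair in $W_v$ has

$$
\Sigma^2:=\sum_{l\ne v}\|\Phi_{W_l}^H\psi\|^2\ge\sigma_v^2/L.
$$

There are fewer than $2L$ pairs in a window, so this pair is chosen with probability at least $1/(2L)$. Each index of $W_l$ also belongs to $I_l$ with probability at least $1/(2L)$.

Given this choice in $W_v$, the variable $s_v^2/\Sigma^2\in[0,1]$ has mean at least $1/(2L)$. It is therefore at least $1/(4L)$ with probability at least $1/(4L)$. Hence $\mathbb P(s_v\ge\sigma_v/(2L))\ge1/(8L^2)$. We can thus fix the pairs so that

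$$
\sum_{v\in\mathcal V}\sigma_v\ge\frac{\Lambda}{8L^2},\qquad \mathcal V=\Big\{v:\ s_v\ge\frac{\sigma_v}{2L}>0\Big\}. \tag{3}
$$

From now on, only the amplitudes are random.

**Step 2: The nominal order.** Define the nominal scores $e_l=\|\Phi_{W_l}^H\mathbf y_l\|$. They satisfy $\frac34\|\mathbf x_l\|\le e_l\le L\|\mathbf x_l\|$.

Fix $v\in\mathcal V$. Split $\mathbf x_v$ into its entry $\xi$ at $t_v$ and the vector $w$ of its other entries. Condition on a value of $w$ with $1/2\le\|w\|\le1$. This range has probability at least $c$.

Put $\zeta_v=\langle f_v,\mathbf y_v\rangle$. By (2) and $\|f_v\|\le\sqrt2$, the variable $\zeta_v$ is $\xi$ plus a function of $w$ of modulus at most $2$. Let $e^*$ be the value of $e_v$ obtained by choosing $\xi$ so that $\zeta_v=0$. Then $e^*$ depends only on $w$, and

$$
e^*\ge3/8,\qquad |e_v-e^*|\le\sqrt L\,|\zeta_v|. \tag{4}
$$

For a fixed vector $a\in\mathbb R^m$ and $l\ne v$, write

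$$
h_l=\langle a,\mathbf y_l\rangle,\qquad \alpha_l=\|\Phi_{I_l}^Ha\|,\qquad \alpha(a)^2=\sum_{l\ne v}\alpha_l^2,\qquad M(a)=\sum_{l\ne v}h_l\mathbb I\{e_l\le e^*\}.
$$

Thus $M(a)$ is the interference that would remain if blocks were selected in their nominal order. We have $\alpha(\psi_v)=s_v$ and $\alpha(f_v)\le2\sigma_v$.

The terms of $M(a)$ are independent and symmetric, and $h_l\sim N(0,\alpha_l^2)$. By (4), $\|\mathbf x_l\|\le3/(8L)$ implies $e_l\le e^*$. Rotation invariance then gives

$$
c\,\alpha(a)^2\le\mathbb EM(a)^2\le\alpha(a)^2,\qquad \mathbb EM(a)^4\le3\alpha(a)^4.
$$

Put $\Gamma=\langle\psi_v,\mathbf y_v\rangle+M(\psi_v)$. By (2), its first term depends only on $w$. The Paley–Zygmund inequality and the symmetry of $M(\psi_v)$ give $\kappa\in(0,1)$, depending only on $L$, for which the first bound below holds. The second is Chebyshev's inequality:

$$
\mathbb P(|\Gamma|\ge\kappa s_v)\ge\kappa,\qquad \mathbb P\big(|M(f_v)|>4\sigma_v/\sqrt\kappa\big)\le\kappa/4. \tag{5}
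$$

Set $A=5/\sqrt\kappa$ and $\theta=\sqrt\Lambda$. Take $\lambda_0$ small enough that $\sqrt LA\theta\le1/2$.

**Step 3: The actual order.** Put $R_v=4$ and $R_l=\lfloor\|\mathbf x_l\|\rfloor+1$ for $l\ne v$. Define

$$
\Theta=\sum_l\sigma_lR_l,\qquad \tau_l=\sum_{l'}g_{ll'}R_{l'}+2\sigma_l\Theta,\qquad \mathcal G=\{4\Theta\le\theta\}.
$$

None of these depends on $\xi$. Since $\mathbb E\Theta\le C\Lambda$, we have $\mathbb P(\mathcal G^c)\le C\theta$. Minkowski's inequality and the symmetry of $g$ give

$$
\Big(\sum_l\Big(\sum_{l'}g_{ll'}R_{l'}\Big)^2\Big)^{1/2}\le\Theta,\qquad \|\tau\|\le2\Theta. \tag{6}
$$

For the rest of this step, suppose that $\mathcal G$ holds, that $|\zeta_v|\le A\sigma_v$, and that the run succeeds. Then $|\xi|\le3$, so $\|\mathbf x_l\|\le R_l$ for all $l$.

The diagonal blocks of $\Phi\{T\}^H\Phi\{T\}$ are within $1/4$ of the identity. Its remaining part has norm at most $\Lambda\le1/4$. Its inverse therefore has norm at most $2$. By (1) and (6), for every $T$ and every $l\notin T$,

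$$
\|\pi(T)\|\le2\Theta,\qquad \big|\,\|\Phi_{W_l}^Hr(T)\|-e_l\big|\le\tau_l. \tag{7}
$$

Now let $T$ index the blocks selected before $I_v$. Let $s$ be the smallest winning window norm up to and including the iteration that selects $I_v$.

If $l\in T\cup\{v\}$, then $W_l$ won one of these iterations, so $e_l+\tau_l\ge s$. If $l\notin T$, then $I_l$ was unselected at the start of the iteration attaining $s$, so $e_l-\tau_l\le s$. Consequently,

$$
\mathbb I\{l\notin T\}=\mathbb I\{e_l\le s\}\quad\text{unless}\quad|e_l-s|\le\tau_l.
$$

Applying both inequalities to $v$ and using (4) gives $|s-e^*|\le\tau_v+\sqrt LA\sigma_v\le\theta$. By (1) and (7), it follows that

$$
|\langle a,r(T)\rangle-\langle a,\mathbf y_v\rangle-M(a)|\le D(a), \tag{8}
$$

where

$$
D(a)=\theta\alpha(a)+\sup_{|s-e^*|\le\theta}\Big[\Big|\sum_{l\ne v}h_l\big(\mathbb I\{e_l\le s\}-\mathbb I\{e_l\le e^*\}\big)\Big|+\sum_{l\ne v}|h_l|\,\mathbb I\{|e_l-s|\le\tau_l\}\Big].
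$$

The variable $D(a)$ is defined whether or not the run succeeds, and it does not depend on $\xi$.

**Step 4: The error is small.** We claim that

$$
\mathbb E[D(a)\mathbb I_{\mathcal G}]\le C\sqrt\theta\,\alpha(a). \tag{9}
$$

Condition further on values of the $R_l$ for which $\mathcal G$ holds. Then $\tau$ is fixed and $\|\tau\|\le\theta$. The vectors $\mathbf x_l$, $l\ne v$, remain independent and rotation invariant.

The conditional density of $\|\mathbf x_l\|$ is proportional to $r^{b-1}e^{-r^2/2}$ on $[R_l-1,R_l)$, and it is at most $CR_l$. This is clear for $R_l=1$. For $R_l\ge2$, it follows because the logarithmic derivative has modulus at most $b+R_l$ on that unit interval. The score $e_l$ is $\|\mathbf x_l\|$ times a function of the direction that is at least $3/4$. Hence $e_l$ also has conditional density at most $CR_l$.

Only indices with $|e_l-e^*|\le2\theta$ contribute to the supremum in $D(a)$. We may thus replace $h_l$ by $\tilde h_l=h_l\mathbb I\{|e_l-e^*|\le2\theta\}$. Put $Q^2=\sum_{l\ne v}\alpha_l^2R_l^4$. Since $|h_l|\le\alpha_lR_l$,

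$$
\sum_{l\ne v}\mathbb E\tilde h_l^2\le C\theta Q^2.
$$

For each $s$, the signed sum in $D(a)$ has mean zero, because $h_l$ is odd and $e_l$ is even in $\mathbf x_l$. The other sum has mean at most $C\sum_l\alpha_lR_l^2\tau_l\le C\theta Q$, and its indicators can be written as

$$
\mathbb I\{e_l-\tau_l\le s\}-\mathbb I\{e_l+\tau_l<s\}.
$$

Lemma 4.4 with $q=2$ now bounds the conditional mean of the supremum by $C\sqrt\theta Q$. Averaging over the $R_l$ and using $\mathbb EQ\le C\alpha(a)$ proves (9).

**Step 5: The failure events.** Put $d_v=\kappa\sigma_v/(2L)\le\kappa s_v$. Take $\lambda_0$ small enough. By (5), (9) and Markov's inequality, with probability at least $\kappa/2$ the event $\mathcal G$ holds together with

$$
|\Gamma|\ge\kappa s_v,\qquad |M(f_v)|\le\frac{4\sigma_v}{\sqrt\kappa},\qquad D(\psi_v)\le\frac{\kappa s_v}4,\qquad D(f_v)\le\frac{d_v}4.
$$

These conditions do not involve $\xi$. Let $F_v$ be the event that they hold, that $1/2\le\|w\|\le1$, and that

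$$
\operatorname{sgn}(\Gamma)\,(\zeta_v+M(f_v))\in(d_v/4,\ d_v/2).
$$

The last condition confines $\zeta_v$ to an interval of length $d_v/4$ inside $[-A\sigma_v,A\sigma_v]\subset[-1,1]$. Given all amplitudes other than $\xi$, the density of $\zeta_v$ on $[-1,1]$ is at least $c$. Removing the conditioning on $w$, we obtain $\mathbb P(F_v)\ge c\sigma_v$.

Suppose that the run succeeds on $F_v$. At the iteration selecting $I_v$, inequality (8) gives

$$
0<\operatorname{sgn}(\Gamma)\langle f_v,r(T)\rangle<\tfrac34d_v\le\operatorname{sgn}(\Gamma)\langle\psi_v,r(T)\rangle.
$$

This contradicts Lemma 4.1. Hence the run fails on $F_v$.

Finally, $F_v\subset\{|\zeta_v|\le A\sigma_v\}$. The latter events are independent for different $v$ and have probabilities at most $A\sigma_v$. The Bonferroni inequality and (3) give

$$
\eta_K(\Phi)\ge\sum_{v\in\mathcal V}\mathbb P(F_v)-A^2\Lambda^2\ge c\Lambda-A^2\Lambda^2.
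$$

One more decrease of $\lambda_0$ completes the proof. ∎

### D. The overall lower bound

*Proof of Theorem 4.1.* Let $\eta=\eta_K(\Phi)$. Take $\eta_0$ from Lemma 4.2 with $\epsilon=\lambda_0/(2L)$. If $\eta>\min\{\eta_0,c_0\lambda_0/3\}$, there is nothing to prove, so assume the opposite.

Lemma 4.2(a) then supplies the hypothesis on blocks in Proposition 4.1. Lemma 4.2(b) gives $\Lambda(\mathcal A)\le2L\epsilon=\lambda_0$ when $|\mathcal A|\le2$. We claim that

$$
\Lambda(\mathcal A)\le\eta/c_0\qquad\text{whenever }|\mathcal A|\le K. \tag{10}
$$

For $|\mathcal A|\le2$, this is Proposition 4.1. For larger sets we use induction on $|\mathcal A|$. Split $\mathcal A$ into three nonempty parts. The triangle inequality, applied to each $\sigma_l$, gives

$$
\Lambda(\mathcal A)\le\Lambda(\mathcal A_1\cup\mathcal A_2)+\Lambda(\mathcal A_1\cup\mathcal A_3)+\Lambda(\mathcal A_2\cup\mathcal A_3)\le3\eta/c_0\le\lambda_0.
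$$

So Proposition 4.1 applies to $\mathcal A$ and yields (10). Lemma 4.3 now gives $\eta\ge\frac{c_0}8\sqrt{K^3/m}$. ∎

### E. Condition for overall success

Let $\beta=1$ for real amplitudes and a real matrix, and let $\beta=2$ for complex amplitudes. For an admissible support $S=I_1\cup\dots\cup I_k$ with $k\le K$, let $U_l$ be the set of indices at distance less than $L+b$ from $I_l$.

Then $|U_l|\le5L$ and $U_l\cap S=I_l$. The set $U_l$ contains every window meeting $I_l$, together with all candidates of that window. Put

$$
a_{ll'}=\|\Phi_{U_l}^H\Phi_{I_{l'}}\|_F\le C\mu\quad(l'\ne l),\qquad \omega_l^2=\sum_{l'\ne l}a_{ll'}^2.
$$

**Proposition 4.2.** *There is $c_1>0$, depending only on $L$, such that if $K\mu\le c_1$, the probability of failure on $S$ is at most*

$$
C\sum_l\big(\omega_l+\mu+K^{3/2}\mu^2\ln2K\big)^\beta.
$$

*Proof.* Follow the run up to and including its first wrong iteration, if there is one. Call the sets $T$ of true blocks selected before these iterations *states*. For small $c_1$, the inverse matrix in (1) has $\ell_\infty$ operator norm at most $2$.

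**Step 1: The winning window is correct.** At a state $T$, let $\chi$ be the largest modulus of an amplitude in an unselected block. The correlations vanish on selected blocks. At every other index, (1) gives $|\gamma_j-x_j|\le2Kb\mu\chi$.

A window meeting no unselected true block therefore has norm at most $2\sqrt LKb\mu\chi<\chi/2$. Some other window has norm at least $\chi/2$. Hence the winning window meets an unselected true block. This block is unique, and we call it the *target*.

**Step 2: Control of the interference.** For all $l$, selected or not, define

$$
N_l(T)=\Big\|\sum_{l'\notin T\cup\{l\}}\Phi_{U_l}^H\mathbf y_{l'}\Big\|.
$$

Let $N$ be the maximum of $N_l(T)$ over all $l$ and all states, and let $X=\max_l\|\mathbf x_l\|$. We have $\|\pi(T)\|_\infty\le2N$. Hence, for $l\notin T$,

$$
\|\gamma_{U_l}-x_{U_l}\|\le N_l(T)+CK\mu N+C\mu\|\mathbf x_l\|\le\tau:=C(N+\mu X). \tag{11}
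$$

In this proof, let $e_l$ be the largest value of $\|x_W\|$ over windows $W$ meeting $I_l$. It is a norm of $\mathbf x_l$ lying between $\|\mathbf x_l\|/\sqrt2$ and $\|\mathbf x_l\|$.

Let $I_v$ be the target at state $T$. By (11), $e_l\le e_v+2\tau$ for $l\notin T$. Applying (11) at the earlier states gives $e_l\ge e_v-2\tau$ for $l\in T$. Thus $\mathbb I\{l\notin T\}=\mathbb I\{e_l\le e_v\}$ unless $|e_l-e_v|\le2\tau$. Define

$$
B_l(s)=\sum_{l'\ne l}a_{ll'}\|\mathbf x_{l'}\|\,\mathbb I\{e_{l'}\le s\},
$$

$$
Y_l=\sup_s\Big\|\sum_{l'\ne l}\Phi_{U_l}^H\mathbf y_{l'}\mathbb I\{e_{l'}\le s\}\Big\|+2\sup_s|B_l(s)-\mathbb EB_l(s)|.
$$

The vector sum has mean zero by symmetry. Since the $L^q$ norm of $\|\mathbf x_l\|$ is at most $C\sqrt q$, Lemma 4.4 gives

$$
\|Y_l\|_{L^q}\le Cq\,\omega_l. \tag{12}
$$

The density of $\|\mathbf x_l\|$ at $r$, multiplied by $r$, is bounded. Polar coordinates therefore show that $\mathbb EB_l$ is Lipschitz with constant $CK\mu$. It follows that

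$$
N_l(T)\le Y_l+CK\mu(N+\mu X).
$$

Put $Y=\max_lY_l$. Taking maxima and decreasing $c_1$ gives $N\le2Y+\mu X$. Substitution in (11) yields

$$
\|\gamma_{U_v}-x_{U_v}\|\le\Delta_v:=Y_v+CK\mu(Y+\mu X)+C\mu\|\mathbf x_v\|.
$$

**Step 3: The block is correct.** Every candidate other than the target $I_v$ omits an end index $t$ of $I_v$. If $|x_t|>2\Delta_v$, then $|\gamma_t|>\Delta_v\ge\|\gamma_{U_v\setminus I_v}\|$, and that candidate loses to $I_v$. A failure therefore implies $|x_t|\le2\Delta_v$ for some $v$ and some end index $t$ of $I_v$.

Fix $v$ and $t$. Define $Y'$ and $X'$ like $Y$ and $X$, but omit $\mathbf x_v$ from all sums and from the maximum defining $X$. Then $Y\le Y'+C\mu(1+\|\mathbf x_v\|)$ and $X\le X'+\|\mathbf x_v\|$. For small $c_1$, we get $\Delta_v\le\Delta'+|x_t|/4$, where

$$
\Delta'=Y_v+CK\mu(Y'+\mu X')+C\mu\big(1+\|x_{I_v\setminus\{t\}}\|\big)
$$

is independent of $x_t$. Since $\mathbb P(|x_t|\le\delta)\le\delta^\beta$,

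$$
\mathbb P(|x_t|\le2\Delta_v)\le\mathbb P(|x_t|\le4\Delta')\le(4\|\Delta'\|_{L^2})^\beta.
$$

Inequality (12) also holds when a block is omitted. With $q=2+\ln K$, it gives $\|Y'\|_{L^2}\le C\sqrt K\mu\ln2K$. Moreover, $\|Y_v\|_{L^2}\le C\omega_v$ and $\|X'\|_{L^2}\le C\sqrt K$. Summing over $v$ and $t$ proves the proposition. ∎

*Proof of Theorem 4.2.* We may assume $K^{3/2}\mu\le c_1$ in the real case and $K\mu\le c_1$ in the complex case, as the bounds are otherwise trivial for large $C$. Since $\omega_l\le C\sqrt K\mu$, Proposition 4.2 bounds the failure probability by

$$
CK(\sqrt K\mu)^\beta(1+K\mu\ln2K)^\beta.
$$

In the real case, the last factor is bounded. ∎

## V. Explicit and Random Matrices

**Theorem 5.1.** *Let $b\ge2$, $L\ge2b$ and $K\ge2$. Let $d\ge2$ be an integer, and suppose that $12L(m+K)\le n\le(m/2)^d$. Then*

$$
c\min\Big\{1,\sqrt{K^3/m}\Big\}\le\inf_\Phi\eta_K(\Phi)\le Cd\min\Big\{1,\sqrt{K^3/m}\Big\},
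$$

*where the infimum is over real $m\times n$ matrices with unit norm columns. The upper bound is attained by an explicit matrix, which also satisfies*

$$
\eta_K^{\mathbb C}(\Phi)\le Cd^4\,\frac{K^2}m\Big(1+\frac{K^2\ln^22K}m\Big).
$$

*Proof.* The lower bound is Theorem 4.1. For the upper bounds we use the standard dual BCH construction. Let $m_0\in(m/2,m]$ be a power of two. To each polynomial $P(z)=\sum_{i=1}^da_iz^{2i-1}$ over $\mathbb F_{m_0}$, associate the column with entries $m_0^{-1/2}(-1)^{\operatorname{Tr}P(z)}$, $z\in\mathbb F_{m_0}$, padded with zeros. Keep $n$ of these $m_0^d$ columns.

The Carlitz–Uchiyama bound [11] states that $|\sum_z(-1)^{\operatorname{Tr}P(z)}|\le(\deg P-1)\sqrt{m_0}$ when $P$ has odd degree. Hence $\mu\le3d/\sqrt m$, and Theorem 4.2 applies. ∎

On the same matrix, ordinary OMP recovers every $Kb$-sparse vector once $m\ge36d^2b^2K^2$, by [2]. For large $K$, TSGBOMP on random real amplitudes thus needs more measurements, whatever the matrix, than OMP needs on all amplitudes.

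**Theorem 5.2.** *Let $\Phi$ be a standard real Gaussian matrix with its columns normalized. Suppose that $m\le n$ and $\ln n\le\sqrt K/\ln2K$. For each fixed admissible support with at most $K$ blocks, the probability of failure, over $\Phi$ and independent real Gaussian amplitudes, is at most $C\sqrt{K^3/m}$.*

*Proof.* We may assume that $K^3/m$ is small. For $i\ne j$, the spherical cap estimate [12] gives $\mathbb P(|\langle\phi_i,\phi_j\rangle|>s)\le2e^{-ms^2/2}$. Therefore $\mu^2\le8\ln n/m$ except with probability $n^{-2}\le m^{-1/2}$. On this event,

$$
K\mu\le C\sqrt{K^3/m},\qquad K^{5/2}\mu^2\ln2K\le8K^3/m.
$$

Also $\mathbb E\omega_l\le C\sqrt{K/m}$, since $\mathbb E\langle\phi_i,\phi_j\rangle^2=1/m$. Apply Proposition 4.2 and average over $\Phi$. ∎

For comparison, when $p=1$ the success probability certified by [1, Theorem 5.1] is at most $\mathbb P(x_{\min}>a\,x_{\max})$. Here $x_{\min},x_{\max}$ are the extreme moduli of the $Kb$ amplitudes, and $a\ge cK^{3/2}/\sqrt m$. This probability tends to zero when $aK\to\infty$, and so whenever $m=o(K^5)$. Theorems 5.1 and 5.2 lower the exponent from five to three. Theorem 4.1 shows that no guarantee covering all admissible supports can lower it further.

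The lower bound also covers clusters of up to $p$ blocks, provided that $L\ge2pb$ and $K\ge2p$. Restrict to clusters of full length $pb$, run one iteration per cluster, and apply Theorem 4.1 with $pb$ and $\lfloor K/p\rfloor$ in place of $b$ and $K$. The gaps of length $2L$ between marked windows meet the separation required in [1].

Several questions remain open. The constant in Theorem 4.1 comes from a compactness argument, so its dependence on $L$ is not determined. We do not show that the failure probability tends to one when $m=o(K^3)$. We also prove no lower bound for complex amplitudes, for random supports, for $L<2b$, or for runs with additional iterations.

## Appendix A: Proof of Lemma 4.2

Suppose that the lemma is false. Then there is a sequence of matrices, of arbitrary sizes and with the same $b$, for which $\eta_2\to0$ and the conclusion fails within two marked windows $W,W'$. Number the indices of each window from $1$ to $L$.

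Pass to a subsequence along which the finitely many inner products and normalized vectors used below converge. We allow infinite limits for $\langle\psi_{tu},\phi_j\rangle$. Write $a\perp j$ if $\langle a,\phi_j\rangle\to0$, and $i\perp j$ if $\phi_i\perp j$. For sets, the relation means that it holds for all members.

We use the following consequence of Fatou's lemma.

> $(\ast)$ On a support of one or two blocks, no nonempty open set consists of amplitude vectors for which the first selection is eventually always wrong.

For such a support $S\subset W\cup W'$, one of whose blocks is $I(t,u)$, define

$$
\bar f=\lim\Phi_S^Hf_{tu},\qquad \bar\psi=\lim\frac{\Phi_S^H\psi_{tu}}{\max\{1,\|\Phi_S^H\psi_{tu}\|\}}.
$$

Let $E\subset\mathbb R^S$ be the open cone on which $\langle\bar f,x\rangle$ lies strictly between $0$ and $\langle\bar\psi,x\rangle$. By Lemma 4.1, for each $x\in E$ the block $I(t,u)$ is eventually not selected first. By (2), $\bar f_t=1$ and $\bar\psi_t=0$. Thus $E$ is empty exactly when $\bar\psi=0$, that is, when $\psi_{tu}\perp S$.

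**Step 1: One block.** Taking $S=I(t,u)$ in $(\ast)$ gives $\psi_{tu}\perp J(t,u)$. The same holds for $\psi_{ut}$, so (2) gives $\{t,u\}\perp J(t,u)$.

If $i<j<i+b$ lie in one window, then $(i,i+b)$ or $(j,j-b)$ is a pair, because $L\ge2b$. Hence $i\perp j$, which is the limiting form of (a).

It also follows, for every $S$, that $\bar f_j=\bar\psi_j=0$ for $j\in J(t,u)$. Therefore $E$ is invariant under translation along $\mathbf 1_j$ for these $j$.

**Step 2: Orthogonality spreads.** Let $(t,u)$ be a pair in $W$, let $I'$ be a block in $W'$, and suppose that some $j\in J(t,u)$ satisfies $j\perp I'$. We claim that $\{t,u\}\perp I'$.

Take $S=I(t,u)\cup I'$, and suppose that $z\in E$. For small $\delta>0$, the vector $\mathbf 1_j+\delta z$ lies in $E$. Its limiting correlations satisfy $\gamma_j=1+O(\delta)$ and $\|\gamma_{I'}\|=O(\delta)$.

If $I'$ is selected, then $W'$ wins, and every index of $W'$ lies in a candidate. Selection of $I'$ therefore requires

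$$
\gamma_j^2\le\|\gamma_W\|^2\le\|\gamma_{W'}\|^2\le L\|\gamma_{I'}\|^2.
$$

For small $\delta$, this eventually fails throughout a neighborhood of $\mathbf 1_j+\delta z$. Neither true block is then selected, contrary to $(\ast)$. So $\psi_{tu}\perp I'$. The same argument gives $\psi_{ut}\perp I'$, and (2) proves the claim.

Call the indices $2,\dots,L-1$ *inner*. Suppose that an inner index of $W$ is orthogonal to $I'$. It lies strictly between the members of some pair, so $\{t,t+b\}\perp I'$ for some $1\le t\le L-b$.

Since $b\ge2$, the claim passes this property from $t$ to $t+1$ through the index $t+b$, and to $t-1$ through the index $t$. It therefore holds for all $1\le t\le L-b$, and $W\perp I'$.

Now $I'$ contains an inner index of $W'$, and this index is orthogonal to every block of $W$. Exchanging the roles of the windows gives $W\perp W'$. The same conclusion holds if we start from an inner index of $W'$.

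**Step 3: Orthogonality starts.** It remains to exclude the case where no inner index of either window is orthogonal to a block of the other.

In that case, the limiting matrix $G$ of inner products between the blocks $\{2,\dots,b+1\}$ of $W$ and $W'$ has no zero row or column. It has nonzero entries at $(b+1,i_1)$ and $(j,i_2)$ for some $j\le b$ and $i_1\ne i_2$. Indeed, take a nonzero entry in the last row. If all nonzero entries of the other rows lie in its column, use instead a nonzero entry in another column, which must also be in the last row.

Choose pairs as follows:

- if $i_1<i_2$, take $\{j,j+b\}$ in $W$ and $\{i_1,i_1+b\}$ in $W'$;
- if $i_2<i_1$, take $\{1,b+1\}$ in $W$ and $\{i_2,i_2+b\}$ in $W'$.

In both cases, each pair has a member that is not orthogonal to some index strictly between the members of the other pair. By (2), we can order them as $(t,u)$ and $(t',u')$ so that

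$$
\psi_{tu}\not\perp i\ \text{ for some } i\in J(t',u'),\qquad \psi_{t'u'}\not\perp J(t,u).
$$

We take $i$ to be the index just found, so that $t\not\perp i$ or $u\not\perp i$. On $S=I(t,u)\cup I(t',u')$, the two cones $E$ and $E'$ are nonempty.

We have $(\bar f_i,\bar\psi_i)\ne(0,0)$. For if $\bar\psi_i=0$, then $\|\Phi_S^H\psi_{tu}\|\to\infty$, which forces $|\rho|\to1$. Then $\|f_{tu}-\phi_t\|\to0$ and $\|f_{tu}-\varsigma\phi_u\|\to0$, so $\bar f_i\ne0$.

The linear map $P(x)=(\langle\bar f,x\rangle,\langle\bar\psi,x\rangle)$ is onto $\mathbb R^2$, and $P(\mathbf 1_i)\ne0$. Since $E'$ is open, some $x\in E'$ has $P(x)$ independent of $P(\mathbf 1_i)$. The line $P(x+s\mathbf 1_i)$, $s\in\mathbb R$, meets every line through the origin except one. It therefore meets the open double cone $P(E)$, so $x+s\mathbf 1_i\in E$ for some $s$.

By Step 1, this point also lies in $E'$. Thus $E\cap E'$ is nonempty and open, contrary to $(\ast)$. Hence $W\perp W'$. Together with Step 1, this contradicts the choice of the sequence. ∎

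## Appendix B: Proof of Lemma 4.3

Let $\lambda$ be the largest total interference of a set of at most $K$ marked windows, and put $\theta=2\lambda/K$. There are at least $4(m+K)$ marked windows. Choose one column $v_l$ from each.

Join $l$ and $l'$ if $|\langle v_l,v_{l'}\rangle|>\theta$. A matching with $\lfloor K/2\rfloor$ edges would give total interference greater than $2\lfloor K/2\rfloor\theta\ge\lambda$. Hence a maximal matching covers fewer than $K$ vertices. Delete them. There remain $N\ge4m+K$ vectors, whose pairwise inner products have modulus at most $\theta$.

Call $l$ *heavy* if $\sum_{l'\ne l}\langle v_l,v_{l'}\rangle^2\ge N/(4m)$, the sum being over the remaining vectors. The Welch bound [8] states that any $M$ unit vectors in $\mathbb R^m$ satisfy $\sum_{l,l'}\langle v_l,v_{l'}\rangle^2\ge M^2/m$. If $M\ge N/2$ indices were not heavy, it would give $1+N/(4m)>N/(2m)$, which is false. So at least half of the indices are heavy.

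Choose a uniformly random $K$-subset $\mathcal A$ of the remaining windows. Given that a heavy index $l$ belongs to it, put

$$
X=\sum_{l'\in\mathcal A\setminus\{l\}}\langle v_l,v_{l'}\rangle^2\le\sigma_l^2.
$$

Its mean $\nu_l$ is at least $\nu:=K/(8m)$. Each term is at most $\theta^2$, and distinct inclusion events are negatively correlated. Hence $\mathbb EX^2\le\theta^2\nu_l+\nu_l^2$. Hölder's inequality gives

$$
\mathbb E\sqrt X\ge\frac{(\mathbb EX)^{3/2}}{(\mathbb EX^2)^{1/2}}\ge\frac{\nu_l}{\sqrt{\theta^2+\nu_l}}\ge\frac{\nu}{\sqrt{\theta^2+\nu}}.
$$

Each index is included with probability $K/N$, so

$$
\lambda\ge\mathbb E\Lambda(\mathcal A)\ge\frac K2\cdot\frac{\nu}{\sqrt{\theta^2+\nu}}.
$$

This says that $\nu^2\le\theta^2(\theta^2+\nu)$, and hence $\nu\le2\theta^2$. Substituting the definitions gives $\lambda^2\ge K^3/(64m)$. ∎

## Appendix C: Proof of Lemma 4.4

By treating coordinates separately, we may take the $h_l$ to be real scalars. Symmetrization [10] bounds the left side by twice the $L^q$ norm of

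$$
\sup_s\Big|\sum_l\varepsilon_lh_l\mathbb I\{e_l\le s\}\Big|,
$$

where the $\varepsilon_l$ are independent random signs. Condition on all $(h_l,e_l)$ and sort the indices by $e_l$. The supremum is at most the largest modulus of a partial sum in this order, also when $\le$ is replaced by $<$.

Doob's and Khintchine's inequalities bound its conditional $L^q$ norm by $2\sqrt q(\sum_lh_l^2)^{1/2}$. Minkowski's inequality in $L^{q/2}$ completes the proof. ∎

## References

[1] S. Mukhopadhyay and M. Chakraborty, "A two stage generalized block orthogonal matching pursuit (TSGBOMP) algorithm," arXiv:2008.08031, 2020. Journal version in *IEEE Trans. Signal Process.*, vol. 69, 2021. Theorem numbers refer to the arXiv version.

[2] J. A. Tropp, "Greed is good: Algorithmic results for sparse approximation," *IEEE Trans. Inf. Theory*, vol. 50, no. 10, pp. 2231–2242, 2004.

[3] Y. C. Eldar, P. Kuppinger, and H. Bölcskei, "Block-sparse signals: Uncertainty relations and efficient recovery," *IEEE Trans. Signal Process.*, vol. 58, no. 6, pp. 3042–3054, 2010.

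[4] J. Wen, Z. Zhou, Z. Liu, M.-J. Lai, and X. Tang, "Sharp sufficient conditions for stable recovery of block sparse signals by block orthogonal matching pursuit," *Appl. Comput. Harmon. Anal.*, vol. 47, no. 3, 2019.

[5] A. Manoj and A. P. Kannu, "Sinusoid signal estimation using generalized block orthogonal matching pursuit algorithm," in *Proc. SPCOM*, 2018, pp. 60–64.

[6] H. Rauhut, "On the impossibility of uniform sparse reconstruction using greedy methods," *Sampl. Theory Signal Image Process.*, vol. 7, no. 2, pp. 197–215, 2008.

[7] Z. Chen, J. Li, K. Tian, and Y. Zhu, "Separating oblivious and adaptive models of variable selection," arXiv:2602.16568, 2026.

[8] L. R. Welch, "Lower bounds on the maximum cross correlation of signals," *IEEE Trans. Inf. Theory*, vol. 20, no. 3, pp. 397–399, 1974.

[9] K. Schnass, "Average performance of orthogonal matching pursuit (OMP) for sparse approximation," arXiv:1809.06684, 2018.

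[10] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[11] L. Carlitz and S. Uchiyama, "Bounds for exponential sums," *Duke Math. J.*, vol. 24, pp. 37–41, 1957.

[12] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*. Cambridge University Press, 1997.
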